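\documentclass[aps,prx,twocolumn,a4paper,reprint,nofootinbib]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\def\multiset#1#2{\ensuremath{\left(\kern-.3em\left(\genfrac{}{}{0pt}{}{#1}{#2}\right)\kern-.3em\right)}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A counting proof of the resolution limit of the nested block model\\ on sparse maximally modular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of modules that can be told apart in a large network depends on how much it costs to describe them. Peixoto argued that a nested stochastic block model raises this number from order $\sqrt N$ to order $N/\ln N$ in sparse networks of $N$ nodes made of equal, isolated blocks. His argument is an approximate expansion of the description length on a regular tree. Here we give a short counting proof for these networks, valid for every fixed average degree $k>2$. The edge counts of the upper levels of the tree need not be evaluated, since one binomial inequality shows that they are negligible. What remains is a cost of $\ln N$ for each block in the tree. The number of planted blocks with the shortest description is therefore asymptotic to $(k-2)N/(2\gamma\ln N)$, with $\gamma=\sigma/(\sigma-1)$ for branching ratio $\sigma$. A simple injection gives $\gamma=1$ when the upper levels are optimized freely. We also derive the logarithmic threshold for merging two isolated blocks of fixed average degree above two that form a branch of their own. Finally, for $k$-regular networks whose isolated blocks have equal size $o(\ln N)$, the formula with $\gamma=1$ gives the number of blocks selected among all partitions and all hierarchies.
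\end{abstract}

\maketitle

\section{Introduction}

Dividing a network into modules is one of the standard ways of summarizing its structure~\cite{fortunato}. A basic question about any method for doing so is how small a module can be before the method overlooks it. Modularity maximization~\cite{newman}, for instance, joins even very well separated modules once their number exceeds the square root of the number of edges~\cite{barthelemy}.

A statistical alternative is to fit a stochastic block model~\cite{holland} and to choose its size by minimum description length (MDL)~\cite{rosvall,flat}. This also has a resolution limit, of order $\sqrt N$ blocks in a sparse network with $N$ nodes~\cite{flat}. In Ref.~\cite{nested}, Peixoto proposed to describe the edge counts between blocks by a second block model, and to iterate. The main theoretical result of that paper is that this nested model moves the limit to $B^*\propto N/\ln N$. Here $B^*$ is the number of blocks for which a maximally modular network, i.e., one made of equal and isolated blocks, has the shortest description.

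The derivation in Ref.~\cite{nested} takes the hierarchy to be a deep regular tree. It expands the cost of each level as if every level were large, sums the expansions, and minimizes the outcome, without bounding the errors. Later treatments, with modified priors, rest on a calculation of the same kind~\cite{micro,chapter}, and a purely assortative model has also been argued to escape the square-root limit~\cite{zhang}. More recently, Papamichalis and Ruane~\cite{papamichalis} proved a limit of order $\sqrt{N/\ln N}$ for flat models with conjugate priors, and compared it numerically with the nested model. We are not aware of an earlier proof with controlled errors in the nested case.

Here we show that the expansion can be dispensed with. On a regular tree, the description length consists of a gain proportional to $\ln B$, a cost of $\ln N$ for each block in the tree, and a remainder of order $\sqrt{NB}$. For maximally modular networks with fixed average degree $k>2$, this gives
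\begin{equation}\label{eq:main}
  B^*=[1+o(1)]\,\frac{k-2}{2\gamma}\,\frac{N}{\ln N},
\end{equation}
with $\gamma=\sigma/(\sigma-1)$ for a fixed branching ratio $\sigma$. A count of paths then removes the assumption of a regular tree, and gives $\gamma=1$ for the best choice of upper levels. The model, the test networks, the regular trees and the scaling law are all due to Peixoto. Our contribution is the proof, together with the constants and the lower bounds for arbitrary hierarchies.

In Sec.~\ref{sec:model} we recall the model and the elementary bounds that we use. In Sec.~\ref{sec:limit} we prove Eq.~\ref{eq:main}, and then treat the local form of the resolution limit, in which two small blocks are merged. We close with a discussion. The appendices, which the main proof does not use, cover the flat model and the unrestricted minimization on regular networks.

\section{Hierarchical Model}\label{sec:model}

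\subsection{Description length}

We consider a simple undirected graph with $N$ nodes and $E$ edges. At level $l=0,\dots,L$ of a hierarchy, $B_{l-1}$ nodes are divided into $B_l$ nonempty blocks, which become the nodes of the next level. We set $B_{-1}=N$, $B_0=B$ and $B_L=1$, and we call the blocks of the levels $l\ge1$ \emph{groups}. At any given level, $n_r$ is the size of block $r$, and $e_{rs}$ is the number of edges between $r$ and $s$, doubled when $r=s$. Every level carries all $E$ edges.

The resolution analysis of Ref.~\cite{nested} concerns the model without degree correction, whose description length is
\begin{equation}\label{eq:dl}
  \Sigma=\cS_0+\cL_0+U,\qquad U=\sum_{l=1}^L(\cS_l+\cL_l).
\end{equation}
The entropy of the lowest level is
\begin{equation}\label{eq:s0}
  \cS_0=\frac12\sum_{rs}n_rn_sH_{\rm b}(p_{rs}),\qquad p_{rs}=\frac{e_{rs}}{n_rn_s},
\end{equation}
with $H_{\rm b}(p)=-p\ln p-(1-p)\ln(1-p)$. For $l\ge1$ the entropy is the logarithm of the number of multigraphs, self-loops allowed, that have the edge counts of that level,
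\begin{equation}\label{eq:sl}
  \cS_l=\sum_{r>s}\ln{\textstyle\multiset{n_rn_s}{e_{rs}}}
   +\sum_r\ln{\textstyle\multiset{n_r(n_r+1)/2}{e_{rr}/2}}.
\end{equation}
Here $\multiset{a}{b}=\binom{a+b-1}{b}$ counts the placements of $b$ identical objects in $a$ boxes. Finally, a level that divides $M$ nodes into $q$ blocks pays
\begin{equation}\label{eq:ll}
  \cL_l=\ln{\textstyle\multiset{q}{M}}+\ln\frac{M!}{\prod_rn_r!}
\end{equation}
for its partition.

\subsection{Counting bounds}

Vandermonde's identity gives
\begin{equation}\label{eq:boxes}
  {\textstyle\multiset{a}{b}}\le\sum_j\binom aj\binom bj
  \le\sum_j\frac{(ab)^j}{j!^2}\le\exp\bigl(2\sqrt{ab}\bigr).
\end{equation}
Next, there are $\multiset{q}{M}$ multinomial coefficients $M!/\prod_rn_r!$, and they add up to $q^M$. The largest belong to \emph{even} partitions, whose sizes differ by at most one. For an even partition, therefore,
\begin{equation}\label{eq:even}
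  M\ln q\le\cL_l\le M\ln q+2\sqrt{Mq},
\end{equation}
and the upper bound holds for every partition. This is the usual argument of the method of types~\cite{cover}. We also use $\ln z\le\sqrt z$, and
\begin{equation}\label{eq:hb}
  p(1-\ln p)-p^2\le H_{\rm b}(p)\le p(1-\ln p),
\end{equation}
which follows from $p\le-\ln(1-p)\le p/(1-p)$.

\section{The Resolution Limit}\label{sec:limit}

\subsection{Optimal number of blocks}\label{sec:proof}

We fix the average degree $k=2E/N>2$ and let $N\to\infty$.\footnote{The condition $k>2$ is also needed in Ref.~\cite{nested}, whose approximate description length otherwise increases with $B$.} Implicit constants depend only on $k$. A network is \emph{maximally modular} with $B$ blocks if both its nodes and its edges are shared as evenly as possible among $B$ planted blocks, with no edges between them. The wiring inside the blocks is arbitrary. For each feasible $B$ we take any such network, and write $\Sigma(B)$ for its description length with the planted partition at the lowest level.

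We consider two choices for the upper levels. The first, as in Ref.~\cite{nested}, is the \emph{regular tree} with integer branching ratio $\sigma\ge2$, which has $B_l=\lceil B/\sigma^l\rceil$ and even partitions. The second is whichever hierarchy makes $U$ smallest.

\medskip\noindent{\bfseries The lowest level.}
Only the diagonal terms of Eq.~\ref{eq:s0} are nonzero, and $\ln p_{rr}=\ln(kB/N)+O(B/N)$. Equation~\ref{eq:hb} gives $\cS_0=C-E\ln B+O(B)$, where $C=E+E\ln(N/k)$. Adding Eq.~\ref{eq:even}, we have
\begin{equation}\label{eq:bottom}
  \cS_0+\cL_0=C-(E-N)\ln B+O\bigl(\sqrt{NB}\bigr).
\end{equation}

\medskip\noindent{\bfseries Regular trees.}
Take a level $l\ge1$ with $M=B_{l-1}$ nodes. Its edges all lie inside groups of size at most $\sigma$, so they have at most $\sigma M$ possible positions. Hence $0\le\cS_l\le2\sqrt{\sigma ME}$ by Eq.~\ref{eq:boxes}. By Eq.~\ref{eq:even}, its partition costs $M\ln B_l+O(M)$. Since $0\le M\ln(N/B_l)\le M\sqrt{N/B_l}\le\sqrt{\sigma NM}$, we get
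\begin{equation*}
  \cS_l+\cL_l=M\ln N+O\bigl(\sqrt{\sigma NM}\bigr).
\end{equation*}
Summing the two geometric series over the levels, we obtain
\begin{equation}\label{eq:tree}
  U=\frac{\sigma}{\sigma-1}\,B\ln N+O\bigl(\sqrt{\sigma NB}\bigr),
\end{equation}
uniformly in $\sigma$. The rounding of the $B_l$ and the truncation of the series change the first term by $O(\ln^2N)$, which the remainder absorbs.

\medskip\noindent{\bfseries Arbitrary upper levels.}
Every planted block contains an edge, so a group of $\nu$ blocks at level $1$ contains at least $\nu$ edges. Given any ordering of these $\nu$ blocks, join them by a path in that order, and put the remaining edges as self-loops on the first block. This produces $\nu!$ different multigraphs with the same edge count. If the groups have sizes $\nu_u$, then $\cS_1\ge\sum_u\ln\nu_u!$, which cancels the denominator in $\cL_1$. Thus every hierarchy has
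\begin{equation}\label{eq:lower}
  U\ge\ln B!\ge B\ln B-B\ge B\ln N-2\sqrt{NB}.
\end{equation}
Equation~\ref{eq:tree} with $\sigma=\lceil\sqrt{\ln N}\rceil$ provides a matching upper bound.

\medskip\noindent{\bfseries The minimum.}
Let $\gamma=\sigma/(\sigma-1)$ for a regular tree with fixed $\sigma$, and $\gamma=1$ for optimal upper levels. Define
\begin{equation*}
  \bar B=\frac{E-N}{\gamma\ln N},\qquad x=\frac{B}{\bar B},\qquad f(x)=x-\ln x,
\end{equation*}
and $A=C-(E-N)\ln\bar B$. The remainders above are $O(N\sqrt{\sigma x/\ln N})$, and $\sigma/\ln N\to0$ in both cases. Adding $U$ to Eq.~\ref{eq:bottom}, we find
\begin{equation}\label{eq:profile}
  \frac{\Sigma(B)-A}{E-N}=f(x)+o(1)(1+x),
\end{equation}
uniformly in $B$. At $B=\lfloor\bar B\rfloor$ the right-hand side tends to $1$. The function $f$ has its unique minimum at $f(1)=1$, diverges at $0$, and grows linearly at infinity. Any minimizer of $\Sigma(B)$ must therefore have $x\to1$. We have proved the following.

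\medskip\noindent{\bfseries Theorem 1.}
\emph{For maximally modular networks with fixed average degree $k>2$, every minimizer $B^*$ of $\Sigma(B)$ satisfies Eq.~\ref{eq:main} as $N\to\infty$. The constant is $\gamma=\sigma/(\sigma-1)$ for regular trees with fixed branching ratio $\sigma\ge2$, and $\gamma=1$ when the upper levels are optimized over all depths and shapes.}

\medskip
The first case is the scaling law of Ref.~\cite{nested}, Eq.~(12) there.\footnote{Equation (11) of Ref.~\cite{nested} would give $\gamma=\sigma^2/(\sigma-1)$. It gives our value if the sign of its term $\frac\sigma2B\ln B$ is reversed. The scaling with $N$ is the same either way.} The corresponding block size $N/B^*$ is of order $\ln N$, compared with $\sqrt N$ in the flat model (see Appendix~\ref{app:flat}).

Equation~\ref{eq:profile} also shows why $B^*$ acts as a resolution limit for a single network. Suppose that its $B$ blocks have exactly equal node and edge counts, and merge them $q$ at a time, where $q\ge2$ divides $B$. The merged partition is again maximally modular, so
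\begin{equation*}
  \frac{\Sigma(B/q)-\Sigma(B)}{E-N}=\ln q-\Bigl(1-\frac1q\Bigr)x+o(1)(1+x).
\end{equation*}
The ratio $\ln q/(1-1/q)$ is smallest at $q=2$. For fixed $\epsilon>0$ and large $N$, the planted partition is thus preferred to every uniform merge if $B\le(2\ln2-\epsilon)B^*$. If $B$ is even and $B\ge(2\ln2+\epsilon)B^*$, merging in pairs is preferred.\footnote{Reference~\cite{nested} also considers splitting each block into $q\ge2$ equal parts, and assumes that this leaves $\cS_0$ unchanged. Under that assumption, the split is rejected on regular trees when $x$ is bounded. Indeed, it raises $\cL_0$ by at least $N\ln q-o(N)$. Moreover, $U$ is always at least $\sum_{l\ge1}B_{l-1}\ln B_l$, which increases with $B$ and is within $o(N)$ of $U$ before the split.}

\subsection{Merging of two small blocks}

The second test in Ref.~\cite{nested}, adapted there from Ref.~\cite{barthelemy}, concerns two isolated blocks with $n_c$ nodes and $e_c/2$ edges each, which are the only members of their group at level $1$. The rest of the network and of the hierarchy is arbitrary. We fix $k_c=e_c/n_c>2$, and in this subsection implicit constants depend only on $k_c$. The numbers $N$ and $B$ refer to the whole network before the merge.

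Merging the two blocks changes only four terms of Eq.~\ref{eq:dl}. It halves the density of their edges, so $\Delta\cS_0=e_c\ln2+O(1)$ by Eq.~\ref{eq:hb}. The other three changes are read off exactly from Eqs.~\ref{eq:sl} and~\ref{eq:ll},
\begin{align*}
  \Delta\cL_0&=-\ln\binom{2n_c}{n_c}-\ln\frac{N+B-1}{B-1},\\
  \Delta\cS_1&=-\ln\binom{e_c+2}{2},\\
  \Delta\cL_1&=-\ln\frac{B+B_1-1}{2}.
\end{align*}
Since $1\le B_1<B\le N$, the product of the two fractions lies between $N/2$ and $2N$. Using $4^n/(2n+1)\le\binom{2n}{n}\le4^n$, we obtain
\begin{equation}\label{eq:merge}
  \Delta\Sigma=(e_c-2n_c)\ln2-\ln N+O(\ln e_c).
\end{equation}
For fixed $\epsilon>0$ and large $N$, the merge is therefore rejected if $e_c\ge(1+\epsilon)e_c^*$ and accepted if $e_c\le(1-\epsilon)e_c^*$, where
\begin{equation}
  e_c^*=\frac{k_c}{k_c-2}\log_2N.
\end{equation}
This is the logarithmic threshold found in Ref.~\cite{nested}, and it holds whatever the density of the remaining network. The factor $k_c/(k_c-2)$, which is absent there, accounts for the bit per node needed to say which of the two blocks a node belongs to.

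\section{Discussion}

For sparse maximally modular networks, the scale $N/\ln N$ comes from a balance between two terms. Dividing the network into $B$ blocks saves $(E-N)\ln B$, and placing these blocks in a hierarchy costs at least $\ln B!$. Small groups pay this cost through the partition, and large groups through their edge counts. A regular tree with slowly growing branching ratio pays essentially nothing more.

Like the result that it proves, Theorem 1 compares planted partitions. Appendix~\ref{app:all} shows that, for regular networks with equal isolated blocks, the same scale appears when every partition is allowed to compete. These results concern the number of blocks. We do not claim that the global minimum recovers each planted block exactly, which would require information about the wiring inside the blocks.

\appendix

\section{The flat model}\label{app:flat}

The same bounds recover the limit of Ref.~\cite{flat} for the networks of Sec.~\ref{sec:proof}. The flat model has $L=1$ and $U=\ln\multiset{B(B+1)/2}{E}$. From Eq.~\ref{eq:boxes} and $\multiset ab\ge(a/b)^b$, we have
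\begin{equation*}
  \max\{0,\,E\ln(B^2/2E)\}\le U\le2B\sqrt E.
\end{equation*}
Comparing a minimizer $B^*=y\sqrt N$ with $B=\lfloor\sqrt N\rfloor$ through Eq.~\ref{eq:bottom} gives
\begin{equation*}
  \max\{0,\,2E\ln y\}-(E-N)\ln y\le O(N).
\end{equation*}
The left-hand side is at least $(E-N)|\ln y|$, so $B^*=\Theta(\sqrt N)$.

\section{Arbitrary partitions of regular networks}\label{app:all}

Here we let every node have the same fixed degree $k\ge3$, and we take $\gamma=1$ in $\bar B$ and $A$. We first show that \emph{every} hierarchy with $B$ lowest blocks satisfies
\begin{equation}\label{eq:all}
  \Sigma\ge C-(E-N)\ln B+B\ln B-\Bigl(\frac{k^2}{2}+3\Bigr)B.
\end{equation}

For uneven partitions we use the standard bound $\cL_l\ge\sum_rn_r\ln(M/n_r)$~\cite{cover}. It holds because $\{n_r\}$ is the most likely of the $\multiset qM$ outcomes of the multinomial distribution with probabilities $n_r/M$, as follows from $m!\ge n!\,n^{m-n}$.

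At the lowest level, let $e_s=\sum_re_{rs}=kn_s$. Then $1/p_{rs}=(n_r/k)(e_s/e_{rs})$, and in particular $p_{rs}\le k/n_r$. Equation~\ref{eq:hb} gives
\begin{equation}\label{eq:all0}
  \cS_0+\cL_0\ge C-(E-N)H+D-\frac{k^2B}{2},
\end{equation}
where
\begin{equation*}
  H=\sum_r\frac{n_r}{N}\ln\frac{N}{n_r}\le\ln B,\qquad
  D=\frac12\sum_{rs}e_{rs}\ln\frac{e_s}{e_{rs}}.
\end{equation*}
Discarding $D\ge0$ amounts to the mutual-information bound of Ref.~\cite{flat}, and proves Eq.~\ref{eq:all} for $B=1$. For $B\ge2$ we instead combine $D$ with the cost of level $1$.

Choose two half-edges in each block, and keep only the edges to which they belong. Their counts $a_{rs}$, doubled on the diagonal, and the sums $a_s=\sum_ra_{rs}$ obey
\begin{equation*}
  a_{rs}\le\min\{e_{rs},4\},\qquad a_s\ge2,\qquad\sum_sa_s\le4B.
\end{equation*}
Let $\bar a_{uv}$ and $\bar a_v$ be the corresponding totals for the groups of level $1$, whose sizes are $\nu_u$. The expression $\sum_rz_r\ln(\sum_tz_t/z_r)$ is nondecreasing in each $z_r$, so we may replace $e_{rs}$ by $a_{rs}$ in $D$. Using $a_{rs}\le4$ and then the convexity of $z\ln z$, we get
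\begin{equation*}
  D\ge\frac12\sum_sa_s\ln\frac{a_s}{4}
  \ge\frac12\sum_v\bar a_v\ln\frac{\bar a_v}{\nu_v}-3B.
\end{equation*}
Likewise, $\multiset ab$ is nondecreasing in $b$ and is at least $(a/b)^b$. Since $\bar a_{uv}\le\bar a_v$ and $\bar a_u\ge2\nu_u$, we have
\begin{align*}
  \cS_1&\ge\frac12\sum_{uv}\bar a_{uv}\ln\frac{\nu_u\nu_v}{\bar a_{uv}}\\
  &\ge\sum_u\nu_u\ln\nu_u-\frac12\sum_v\bar a_v\ln\frac{\bar a_v}{\nu_v}.
\end{align*}
Adding these two bounds to $\cL_1\ge\sum_u\nu_u\ln(B/\nu_u)$ gives $D+\cS_1+\cL_1\ge B\ln B-3B$. The higher levels have nonnegative cost, so Eq.~\ref{eq:all} follows from Eq.~\ref{eq:all0}.

Now suppose that the network consists of $B_{\rm true}$ isolated blocks of equal size. Let a global minimizer of $\Sigma$ have $\hat B=y\bar B$ lowest blocks. As in Sec.~\ref{sec:proof}, Eq.~\ref{eq:all} yields
\begin{equation}\label{eq:global}
  \frac{\Sigma_{\min}-A}{E-N}\ge f(y)-o(1)(1+y).
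\end{equation}

If $x=B_{\rm true}/\bar B\le1$, the planted partition shows that the left-hand side is at most $f(x)+o(1)$. When $t=y/x<1$, it follows that $-\ln t\le(1-t)x+o(1)$. Hence $f(t)\le1+o(1)$, which forces $t\to1$.

If $B_{\rm true}\ge\bar B$, we share the planted blocks evenly among $B=\lfloor\bar B\rfloor$ lowest blocks. These have at most $(N/B)(1+B/B_{\rm true})$ nodes each, so Eq.~\ref{eq:hb} gives $\cS_0\le C-E\ln B+EB/B_{\rm true}$. The upper bound in Eq.~\ref{eq:even} still applies, and so does Eq.~\ref{eq:tree}, which only requires isolated blocks. With $\sigma=\lceil\sqrt{\ln N}\rceil$, the left-hand side of Eq.~\ref{eq:global} is therefore at most $1+O(\bar B/B_{\rm true})+o(1)$. This keeps $y$ away from zero and infinity, and forces $y\to1$ if $\bar B/B_{\rm true}\to0$. We have proved the following.

\medskip\noindent{\bfseries Theorem 2.}
\emph{Fix an integer $k\ge3$, and let $\bar B=(k-2)N/(2\ln N)$. Consider a $k$-regular simple graph made of $B_{\rm true}$ isolated blocks of equal size. Let $\hat B$ be the number of lowest blocks in any minimizer of $\Sigma$ over all partitions and all hierarchies. Then, as $N\to\infty$:}
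\begin{enumerate}
\item \emph{If $B_{\rm true}\le\bar B$, then $\hat B\ge[1-o(1)]B_{\rm true}$.}
\item \emph{If $B_{\rm true}\ge\bar B$, then $\hat B=\Theta(N/\ln N)$.}
\item \emph{If $B_{\rm true}/\bar B\to\infty$, then $\hat B=[1+o(1)]\bar B$.}
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{fortunato} S. Fortunato, ``Community detection in graphs,'' Phys. Rep. {\bf 486}, 75 (2010).

\bibitem{newman} M. E. J. Newman and M. Girvan, ``Finding and evaluating community structure in networks,'' Phys. Rev. E {\bf 69}, 026113 (2004).

\bibitem{barthelemy} S. Fortunato and M. Barth\'elemy, ``Resolution limit in community detection,'' Proc. Natl. Acad. Sci. U.S.A. {\bf 104}, 36 (2007).

\bibitem{holland} P. W. Holland, K. B. Laskey, and S. Leinhardt, ``Stochastic blockmodels: First steps,'' Soc. Networks {\bf 5}, 109 (1983).

\bibitem{rosvall} M. Rosvall and C. T. Bergstrom, ``An information-theoretic framework for resolving community structure in complex networks,'' Proc. Natl. Acad. Sci. U.S.A. {\bf 104}, 7327 (2007).

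\bibitem{flat} T. P. Peixoto, ``Parsimonious module inference in large networks,'' Phys. Rev. Lett. {\bf 110}, 148701 (2013).

\bibitem{nested} T. P. Peixoto, ``Hierarchical block structures and high-resolution model selection in large networks,'' Phys. Rev. X {\bf 4}, 011047 (2014). Equation numbers refer to arXiv:1310.4377.

\bibitem{micro} T. P. Peixoto, ``Nonparametric Bayesian inference of the microcanonical stochastic block model,'' Phys. Rev. E {\bf 95}, 012317 (2017).

\bibitem{chapter} T. P. Peixoto, ``Bayesian stochastic blockmodeling,'' in \emph{Advances in Network Clustering and Blockmodeling}, edited by P. Doreian, V. Batagelj, and A. Ferligoj (Wiley, 2019), arXiv:1705.10225.

\bibitem{zhang} L. Zhang and T. P. Peixoto, ``Statistical inference of assortative community structures,'' Phys. Rev. Research {\bf 2}, 043271 (2020).

\bibitem{papamichalis} M. Papamichalis and R. Ruane, ``Evidence thresholds of collapsed structured block models,'' arXiv:2601.02828 (2026).

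\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Sec.~11.1.

\end{thebibliography}

\end{document}
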